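# Exploration Without Cycles: How Many Solutions Damped Max-sum Visits on a Tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Max-sum is an inference algorithm for distributed constraint optimization problems (DCOPs). Damping is known to affect it in two ways. On trees it delays convergence, and on graphs with cycles it has been observed to produce useful exploration. We ask how much exploration damping can produce by itself: how many different solutions can Damped Max-sum select on a *tree* with $n$ variables? Without damping the number is less than $2n$.

We determine the worst-case growth of this number for every damping factor $\lambda\in(0,1)$, for the synchronous algorithm with zero initial messages, unary and binary constraints, and exact arithmetic. With three values per variable it is $2^{\Theta(n)}$, and with four values a chain suffices. With two values it is $n^{\Theta(\log n)}$, and the upper bound depends neither on the costs nor on $\lambda$. In our examples the algorithm runs a binary counter, selecting a new solution in every iteration while the counter lasts.

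## 1 Introduction

Max-sum [6] is a form of Belief propagation that is widely used for solving DCOPs. In Damped Max-sum, every message of a variable-node is a weighted average of its previous message, with weight $\lambda$, and the newly computed one.

Cohen and Zivan [5] studied damping from two directions. For trees they gave weakly polynomial bounds on the convergence time, which contain a term of the form $\log_{1/\lambda}C$, where $C$ measures the range of the costs. For graphs with many cycles they found experimentally that damping makes Max-sum explore good solutions, which an anytime framework [16] can record.

It is tempting to conclude that exploration needs cycles, and that on a tree the additional iterations are spent waiting. This is what happens in the lower bound example of [5], where a message slowly approaches a threshold. If it were always so, the number of *different solutions* selected on a tree would be polynomial in $n$, however long the run.

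We show that this is false, and determine what holds instead. For the synchronous algorithm in exact arithmetic, as defined in Sect. 3, our contributions are the following. Logarithms without a base are binary.

1. For every $\lambda\in(0,1)$, Damped Max-sum can select $2^{n/4-O(1)}$ different solutions on a caterpillar (a chain with attached leaves) with at most three values per variable. It can select $2^{n/2-O(1)}$ on a chain with at most four. For fixed rational $\lambda$, costs with polynomially many bits suffice if several optimal solutions are allowed.
2. For fixed rational $\lambda$, there are chains with a unique optimal solution and integer costs at most $C$ on which it selects $(1-o(1))\log_{1/\lambda}C$ different solutions. The logarithmic term of [5] can therefore consist of new solutions.
3. On trees with Boolean variables, for every $\lambda\in(0,1)$, the worst-case number of solutions lies between $n^{(1/2-o(1))\log n}$ and $n^{(3/2+o(1))\log n}$. The upper bound even counts every change of solution. On Boolean caterpillars the number is polynomial.
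4. These are worst-case phenomena. On a tree with domain size $d$, costs in $[0,C]$ and independent uniform value preferences in $[0,\epsilon]$, where $\epsilon\le C$, the expected number of changes is $O(d^2n^2C/\epsilon)$ for every $\lambda$.

## 2 Related Work

The closest work is [5] and its journal extension [4]. Later studies analyze Max-sum on graphs with several cycles [15], the reasons for the success of damping [14], and ties on a single cycle [3]. Brunsch et al. [1] give a smoothed analysis of the running time of Belief propagation for matching and flow problems. We know of no earlier superpolynomial lower bound on the number of solutions selected on a tree, and of no nontrivial cost-independent upper bound in the presence of damping.

The corresponding question for local search was answered by Kaznatcheev, Cohen and Jeavons [10]. Sequences of improving moves have at most quadratic length on Boolean trees, and can have exponential length on chains with three values. Damped Max-sum also separates two values from three, but it is superpolynomial already on Boolean trees.

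The growth rate $n^{\Theta(\log n)}$ is familiar from parametric shortest paths [2,7,8]. Our Boolean lower bound borrows the shape of the recursion used there, in which a constant factor in size buys a large factor in the number of changes. Doubling the number of oscillations by folding a signal is standard in the study of deep networks [12]. The difficulty here is that every variable-node smooths the signal that it forwards, and that a tree cannot use the same signal twice.

We also use three standard tools: reparameterization of costs [13], the fact that exponential smoothing diminishes sign changes [9], and heavy path decomposition [11]. All that we need from them is proved below.

## 3 Background

### 3.1 Distributed Constraint Optimization

We consider minimization DCOPs with $n$ variables. Variable $v$ has a finite domain $D_v$ and a unary cost vector $\theta_v$. Each edge $uv$ of the constraint graph carries a cost table $f_{uv}$. Costs are finite and non-negative. A *solution* assigns a value to every variable, and its cost is the sum of all unary and binary costs. Throughout the paper, the constraint graph is a tree.

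### 3.2 Damped Max-sum

We use the version of [5]. All messages are zero in iteration 0. In each later iteration, every node of the factor-graph computes its messages from those of the preceding iteration, and the variable-nodes apply damping.

The function-node between $u$ and $v$ applies the map
$$F_{u\to v}(y)[b]=\min_{a\in D_u}\big(f_{uv}(a,b)+y[a]\big).$$
Let $Q^\tau_{v\to w}$ be the message that $v$ sends toward its neighbor $w$ in iteration $\tau$. Eliminating the messages of the function-nodes gives $Q^0=Q^1=0$ and, for $\tau\ge2$,
$$Q^\tau_{v\to w}=\lambda Q^{\tau-1}_{v\to w}+(1-\lambda)\Big(\theta_v+\sum_{u\sim v,\;u\ne w}F_{u\to v}(Q^{\tau-2}_{u\to v})\Big).\tag{1}$$
In iteration $\tau\ge1$, variable $v$ selects a minimizer of its *belief*
$$B_v^\tau=\theta_v+\sum_{u\sim v}F_{u\to v}(Q^{\tau-1}_{u\to v}),$$
breaking ties by a fixed order on $D_v$. Adding a constant to all entries of a message or a cost table changes no selection, so we omit normalization.

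Let $E_\lambda(n,d)$ be the largest number of different solutions selected in a run, over all tree-structured DCOPs with $n$ variables and domains of size at most $d$. It is nondecreasing in $n$, since variables can be attached by all-zero constraints. For $\lambda=0$, all beliefs are constant from iteration $2n-1$ on, so $E_0(n,d)<2n$. From now on $0<\lambda<1$.

## 4 Damping as Accumulation

We first remove the delays from (1). Root the tree, let $e(v)$ be the depth of $v$, and let $T_v$ be its subtree. For a node $v$ with parent $p$ and for $t\ge0$, put
$$y_v(t)=Q_{v\to p}^{\,t+2(n-e(v))}.$$
With $c$ ranging over the children of $v$, equation (1) becomes, for $t\ge1$,
$$y_v(t)=\lambda y_v(t-1)+(1-\lambda)s_v(t),\qquad s_v(t)=\theta_v+\sum_cF_{c\to v}(y_c(t)).\tag{2}$$
We define $s_v$ in the same way for the root. The belief of $v$ in iteration $t+2(n-e(v))-1$ is $s_v(t)$ plus the contribution of its parent, if it has one.

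Our lower bounds are built in a simpler model that does not involve $\lambda$. An *accumulator tree* is a rooted tree with the following data:

- Each node $v$ has a finite domain $D_v$ and an initial state $x_v(0)\in\mathbb R^{D_v}$.
- Each child $c$ of $v$ has a set $S_c\subseteq D_c\times D_v$ of *allowed pairs*, in which every value of $c$ and every value of $v$ occurs.

For $t\ge1$, the input and the state of $v$ are
$$\mathrm{in}_v(t)[b]=\sum_c\ \min_{a:(a,b)\in S_c}x_c(t)[a],\qquad x_v(t)=x_v(t-1)+\mathrm{in}_v(t).\tag{3}$$
A leaf has a constant state. A leaf attached by the equality relation therefore adds a fixed vector of our choice to the input of its parent.

A node is *visible* if it is the root, or if some value of its parent is allowed with all of its own values. In a chain rooted at one end, we call every node visible.

**Lemma 1.** *For every accumulator tree with $n$ nodes, every $\lambda\in(0,1)$ and every horizon $H$, there is a DCOP with the same tree and domains that has the following property. For each visible $v$ and $1\le t\le H$, the belief of $v$ in iteration $t+2(n-e(v))-1$ equals $\rho\cdot\mathrm{in}_v(t)$ up to an additive constant, for some $\rho\ge\lambda^H$.*

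*If $\lambda$ is a fixed rational and the initial states are $\beta$-bit integers, the costs can be chosen to be integers with $\mathrm{poly}(n,\beta,\log H)$ bits.*

**Proof:** We temporarily permit infinite costs and arbitrary initial messages $Q^0_{v\to w}=Q^1_{v\to w}=h_{v\to w}$. Give cost 0 to allowed pairs and cost $\infty$ to other pairs, and set $\theta=0$. All messages are finite, since every value occurs in an allowed pair. On a tree, for $\tau\ge1$,
$$Q^\tau_{v\to w}=\lambda^{\tau-1}h_{v\to w}+(\text{terms determined by the messages } Q_{u\to v},\ u\ne w),\tag{4}$$
and the latter messages do not depend on $h_{v\to w}$. Let $T=H+2n$.

*Upward messages.* Using (4), choose the upward vectors $h$, from the leaves to the root, so that $y_v(0)=(1-\lambda)^{-e(v)}x_v(0)$. The maps $F$ commute with multiplication by positive numbers. Comparing (2) with (3) therefore gives
$$y_v(t)=\lambda^t(1-\lambda)^{-e(v)}x_v(t),\qquad s_v(t)=\lambda^t(1-\lambda)^{-e(v)-1}\,\mathrm{in}_v(t).$$

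*Downward messages.* These do not affect the upward ones. We must ensure that they contribute only a constant vector to the belief of each visible node. In a chain rooted at one end, take all downward $h$ to be zero. The downward messages then remain zero.

Otherwise, choose the downward $h$ from the root to the leaves. Suppose that the value $b$ of a parent $p$ is allowed with all values of its child $v$. Let $h_{p\to v}$ be 0 at $b$ and $M$ elsewhere. By (4), if $M$ is large enough then $b$ minimizes $Q^\tau_{p\to v}$ for all $\tau\le T$. Every entry of $F_{p\to v}(Q^\tau_{p\to v})$ then equals $Q^\tau_{p\to v}[b]$. For children that are not visible, take $h_{p\to v}=0$.

*Finite costs.* Replace $\infty$ by a number larger than the difference between any two entries of any message up to iteration $T$. No message or belief up to that iteration changes.

*Zero initial messages.* Define
$$f'_{uv}(a,b)=f_{uv}(a,b)+h_{u\to v}[a]+h_{v\to u}[b],\qquad \theta'_v=-\sum_{u\sim v}h_{v\to u}.$$
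Then $F'_{u\to v}(y-h_{u\to v})=F_{u\to v}(y)+h_{v\to u}$. Hence the vectors $Q^\tau-h$ start at zero, satisfy (1) for the new costs, and give the same beliefs. Adding constants makes all costs non-negative.

*Size of the costs.* Each upward $h$ is obtained by running at most $2n$ iterations on the vectors already chosen, and dividing by a power of $\lambda$ with exponent at most $2n$. Each level thus adds $O(n)$ bits to the magnitudes and to a common denominator.

By (1), the rescaled message $\lambda^{-\tau}Q^\tau$ equals $h/\lambda$ plus at most $nT$ terms, each bounded by $\lambda^{-2}$ times the largest absolute entry of a rescaled incoming message. So $M$ can be an integer within a factor $O(nT)$ of a bound on those entries, and each edge adds $O(\log(nT))$ bits to that bound. All numbers, including the replacement for $\infty$, thus have polynomially many bits. Finally, multiply the costs by their common denominator. □

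## 5 Exploration Lower Bounds

### 5.1 Three or More Values

For a node with domain $\{0,1\}$, we identify a vector $x$ with the number $x[1]-x[0]$. The next lemma turns a sawtooth signal into a sawtooth of half the period.

**Lemma 2.** *Let $N\ge4$ be a power of two, $\alpha>0$, and $j$ an integer. Suppose that a Boolean root $X$ has state $\alpha(r-1)$ for $0\le t\le H$, where $r=(t+j)\bmod N$. One can add a three-valued parent $Y$, and above it a Boolean node $X'$, each with one leaf, such that:*

1. *$Y$ is visible, and the unique minimizer of its input is 1 when $r<N/2$ and 0 otherwise.*
2. *The state of $X'$ has the same form as that of $X$, with parameters $N/2$, $2\alpha/N^2$ and $j+1$.*

**Proof:** Let $D_Y=\{1,0,*\}$, and list vectors in this order. The values 1 and 0 are allowed with the same value of $X$, and $*$ is allowed with both. Let $\delta=1$ if $r=0$ and $\delta=0$ otherwise. Up to additive constants, the contribution of $X$ to the input of $Y$ is $\alpha(r-1,0,-\delta)$, or equivalently $\alpha(r-1+\delta,\delta,0)$. Choose the leaf of $Y$ so that
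$$\mathrm{in}_Y(t)=\alpha\Big(r-\tfrac{N-1}2+\delta-\tfrac1N,\ \ \delta-\tfrac1N,\ \ 0\Big).$$
For $r<N/2$ the first entry is negative and smaller than the second. For $r\ge N/2$ the second is negative and smaller than the first.

Put $k=r+1-N/2$ and
$$p(r)=\frac{k^2}2-\frac kN,\qquad q(r)=\frac{N-1-r}N.$$
The increments of $\alpha p$ and $\alpha q$ are the first two entries of $\mathrm{in}_Y(t)$, including at the step from $r=N-1$ to $r=0$. With a suitable initial state we therefore have
$$x_Y(t)=\alpha\big(p(r)-\tfrac1N,\ q(r)-\tfrac1N,\ 0\big).$$
The function $p$ vanishes at $r=N/2-1$ and is at least $\frac12-\frac1N\ge\frac1N$ elsewhere. The function $q$ vanishes at $r=N-1$ and is at least $\frac1N$ elsewhere.

Allow value 1 of $X'$ with all values of $Y$, which makes $Y$ visible. Allow value 0 only with $*$. Let $r'=(t+j+1)\bmod (N/2)$. The contribution of $Y$ to the input of $X'$ is $-\alpha/N$ when $r'=0$, and zero otherwise. After a leaf adds $2\alpha/N^2$, the input is exactly the increment of $(2\alpha/N^2)(r'-1)$. Choose the initial state of $X'$ accordingly. □

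**Proposition 1.** *For every $\lambda\in(0,1)$ and $m\ge5$, Damped Max-sum selects pairwise different solutions in $2^m-4m$ consecutive iterations on*

1. *a caterpillar with $4m-2$ variables and domains of size at most three, and*
2. *a chain with $2m$ variables and domains of size at most four.*

*For fixed rational $\lambda$, the costs are integers with $\mathrm{poly}(m)$ bits. For every $\lambda\in(0,1)$ and fixed $d\ge3$, we have $E_\lambda(n,d)=2^{\Theta(n)}$.*

**Proof:** Let $H=2^m-1$. Start with a Boolean node $X_m$ whose leaf supplies the input 1, and whose state is $t-1$. Applying Lemma 2 with $N=2^m,\dots,4$ gives a caterpillar with spine
$$X_m,\ Y_m,\ X_{m-1},\ \dots,\ Y_2,\ X_1,$$
rooted at $X_1$. The input of $X_1$ is nonzero and alternates in sign. Apply Lemma 1.

The depths of $X_1,Y_2,\dots,Y_m$ differ by at most $2m-3$. The ranges of iterations that Lemma 1 covers for these nodes therefore share at least $2^m-4m$ consecutive iterations. In such an iteration $\tau$, the value of the $i$-th of these nodes tells whether
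$$(\tau+c_i)\bmod 2^i<2^{i-1},$$
where $c_i$ is a constant. Take two such iterations $\tau\ne\tau'$, and let $2^{i-1}$ be the largest power of two that divides $\tau-\tau'$. Then $i\le m$, and the $i$-th node selects different values in the two iterations.

To obtain a chain, let $\kappa_p$ be the vector supplied by the leaf of a spine node $p$, and delete all leaves except that of $X_m$. Give each spine node $v$ with parent $p$ the new domain $S_v$, which has four elements. Its initial state at $(a,b)$ is $x_v(0)[a]+\kappa_p[b]$. Two values of adjacent nodes are allowed if they agree on the old variable that they share.

By induction along the chain, the new input of $v$ at $(a,b)$ is the old $\mathrm{in}_v(t)[a]$, and its new state is $x_v(t)[a]+\kappa_p[b]$. The root keeps its domain and its input. All nodes are visible, so the previous argument applies to the first components of the selected values.

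In both constructions, multiplying the initial states by $2^{O(m^2)}$ makes them integers with $O(m^2)$ bits. Lemma 1 then gives the claim about the costs. The last statement follows from $E_\lambda(n,d)\le d^n$. □

These problems have many optimal solutions. Ties can be removed at the price of a larger range of costs.

**Proposition 2.** *Fix a rational $\lambda\in(0,1)$. For arbitrarily large $C$, there is a chain with domains of size at most four and integer costs at most $C$, in which all solutions have different costs, and on which Damped Max-sum selects at least $(1-o(1))\log_{1/\lambda}C$ different solutions.*

**Proof:** Take the chain of Proposition 1, with $n=2m$. Its accumulator inputs are integers, so every strict inequality between beliefs that we used has margin at least $\lambda^H$.

Multiply all costs by $\lceil4^n\lambda^{-H}\rceil$. Then number the values in each domain from 0, and add the unary cost $a\,4^{i-1}$ to value $a$ of the $i$-th variable. The additions total less than $4^n$ and make the costs of all solutions different.

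By induction on (1), each entry of a message increases by an amount between zero and the sum of the largest additions on the sender's side of the tree. Each entry of a belief thus increases by a non-negative amount less than $4^n$, and the strict inequalities survive. The costs are at most $C=\lambda^{-H}2^{\mathrm{poly}(m)}$, for which $\log_{1/\lambda}C=(1+o(1))2^m$. □

### 5.2 Two Values

Lemma 2 uses a third value to compare two signals with a common reference. With Boolean variables we instead use two copies of a subtree. This doubles the size, but it lets us divide the period by a large factor $L$ with only $O(L)$ further nodes.

The equality relation transmits a Boolean state $z$ unchanged. The relation $\{(0,0),(0,1),(1,1)\}$ transmits $\min(z,0)$. Exchanging the two values of the parent negates either result.

Fix $H=2^m$. For a sequence $z:\mathbb Z\to\mathbb R$, let $\mu(z)$ be the least $s$ such that, for every integer $j$, some Boolean accumulator tree with at most $s$ nodes has root state $z(t+j)$ for $0\le t\le H$. Shifting $z$, adding a constant to it, or multiplying it by a real number does not increase $\mu$. For multiplication, scale all initial states and, if necessary, exchange the values of the root.

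For a periodic $z$ with mean $\bar z$, let $Jz$ be the periodic sequence of mean zero that satisfies
$$Jz(t)-Jz(t-1)=z(t)-\bar z.$$
Suppose that the $z_i$ are periodic, and that each $\psi_i$ is the identity or a map $z\mapsto\min(z,a_i)$. Adding a new root and one constant leaf shows that
$$\mu\Big(J\sum_i\pm\psi_i(z_i)\Big)\le2+\sum_i\mu(z_i).\tag{5}$$

Let $\delta_N(t)$ be 1 if $N$ divides $t$ and 0 otherwise. Then $J\delta_N$ is the sawtooth
$$J\delta_N(t)=\frac{N-1}{2N}-\frac{t\bmod N}N.\tag{6}$$

**Lemma 3.** *If $N\ge2$ and $L$ divides $N$, then $\mu(J\delta_{N/L})\le2\mu(J\delta_N)+8L+10$.*

**Proof:** Put
$$Gz(t)=-J^2z(t-1),\qquad \Lambda z(t)=2z(t)-z(t-1)-z(t+1).$$
For periodic $z$ we have $\Lambda Gz=G\Lambda z=z-\bar z$. For $k\ge1$, let $g_k=G^k\delta_N$. Its Fourier expansion is
$$g_k(t)=\frac1N\sum_{j=1}^{N-1}\frac{\cos(2\pi jt/N)}{(2-2\cos(2\pi j/N))^k}.$$
All coefficients are positive, so $g_k$ attains its maximum exactly at the multiples of $N$.

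*The target.* Let $P$ be a polynomial of degree at most $2K$ with $P(t)=P(N-t)$, and let $\tilde P(t)=P(t\bmod N)$. We claim that
$$\tilde P=c_0+\sum_{k=1}^Kc_kg_k\tag{7}$$
for some reals $c_k$. This is clear for $K=0$. For $K\ge1$, the polynomial $P_1=\Lambda P$ has the same symmetry and degree at most $2K-2$. Since $\tilde P=P$ on $\{0,\dots,N\}$, we have $\Lambda\tilde P=\tilde P_1+c\,\delta_N$ for some $c$. Applying $G$ proves the claim by induction.

We use (7) with $K=L+1$ and
$$P(t)=\prod_{i=0}^L(t-iN/L)^2.$$
Here $\tilde P$ vanishes at the multiples of $N/L$ and is at least 1 at all other integers. Thus $\min(\tilde P,1)=1-\delta_{N/L}$.

*The two copies.* Choose $a_i^+,a_i^-\ge0$ with $a_i^--a_i^+=c_{K+1-i}$ for $1\le i\le K$. For $\epsilon>0$ and each of the two signs, define
$$z_1^\pm=g_1,\qquad z^\pm_{k+1}=G\big(z^\pm_k-\epsilon a_k^\pm\delta_N\big)\quad(1\le k\le K).$$
By linearity, $z^\pm_{k+1}=g_{k+1}-\epsilon\sum_{i\le k}a_i^\pm g_{k+1-i}$. In particular,
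$$z^+_{K+1}-z^-_{K+1}=\epsilon(\tilde P-c_0).\tag{8}$$
As $\epsilon\to0$, the sequence $z_k^\pm$ tends to $g_k$, which has a single maximum in each period. We can therefore fix $\epsilon>0$ so small that, for all $k\le K$,
$$z_k^\pm-\epsilon a_k^\pm\delta_N=\min\big(z_k^\pm,\ z_k^\pm(0)-\epsilon a_k^\pm\big).\tag{9}$$
So $\epsilon a_k^\pm\delta_N$ is subtracted by clipping the peaks of $z_k^\pm$, with no further copy of $\delta_N$.

*The size.* Let $s=\mu(J\delta_N)$. By (5), $\mu(g_1)\le s+2$. By (9) and two applications of (5), $\mu(z^\pm_{k+1})\le\mu(z_k^\pm)+4$. Hence $\mu(z_K^\pm)\le s+2+4L$.

The left side of (8) is $G$ applied to the difference of the clipped sequences $z_K^+$ and $z_K^-$. Therefore $\mu(\tilde P)\le2(s+2+4L)+4$. Finally, $J\delta_{N/L}=-J\min(\tilde P,1)$ costs two more nodes. □

**Proposition 3.** *For every $\lambda\in(0,1)$,*
$$\log E_\lambda(n,2)\ge\tfrac12\log^2n-O(\log n\log\log n).$$

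**Proof:** On $1\le t\le H$, any shift of $\delta_H$ is the indicator of a single point $t_0$, which equals
$$2\min(t-t_0,0)-\min(t-t_0+1,0)-\min(t-t_0-1,0).$$
A linear function of $t$ is the root state of a tree with two nodes. Three such trees, a root and a constant leaf give $\mu(J\delta_H)\le8$.

Let $m=j(j+1)/2$. Every integer between 0 and $m$ is a sum $\ell_1+\dots+\ell_j$ with $0\le\ell_k\le k$. Starting from $N=H$, apply Lemma 3 with $L=2^{\ell_1},\dots,2^{\ell_j}$ in turn. The sizes are bounded by $s_0=8$ and $s_k=2s_{k-1}+13\cdot2^k$. Therefore
$$\mu(J\delta_{2^i})\le s_j=(8+13j)2^j\qquad(1\le i\le m).$$

Take a root with children $u_1,\dots,u_m$, and allow all pairs on these edges, so that each $u_i$ is visible. Attach to $u_i$, by equality, a tree with root state $J\delta_{2^i}$. By (6), the input of $u_i$ is positive when $t\bmod2^i<2^{i-1}$ and negative otherwise.

By Lemma 1, in iteration $t+2n-3$ the variables $u_1,\dots,u_m$ select the binary digits of $t\bmod2^m$, for $1\le t\le2^m$. This gives $2^m$ different solutions with $O(j^32^j)$ variables. For a given $n$ we can thus take $j\ge\log n-3\log\log n-O(1)$, and $m\ge j^2/2$. □

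The counts in Propositions 1 and 3 rest on finitely many strict inequalities between beliefs, and beliefs depend continuously on the costs. The lower bounds on $E_\lambda$ therefore also hold for problems in which all solutions have different costs.

## 6 Exploration Upper Bounds

### 6.1 Two Values

Consider any Boolean DCOP on a rooted tree, and again identify a vector $y$ with $y[1]-y[0]$. The map $F$ from a node $v$ to its parent is then a constant plus the difference of two functions of the form $\min(z,\text{constant})$. We can write it as
$$\varphi_v(z)=\beta_v\pm\operatorname{med}(a_v,z,b_v),\qquad a_v\le b_v,$$
where med denotes the median.

The map $\varphi_v$ is affine on each of $(-\infty,a_v]$, $(a_v,b_v]$ and $(b_v,\infty)$. We say that $v$ *switches* between $t-1$ and $t$ if $y_v(t-1)$ and $y_v(t)$ lie in different ones of these sets. For $v$ other than the root, let $W(v)$ be the total number of switches of the nodes of $T_v$ over all $t\ge1$.

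Define $\Delta x(t)=(x(t)-\lambda x(t-1))/(1-\lambda)$, so that (2) reads $\Delta y_v=s_v$. Let $\mathcal P_k$ be the linear space of sequences $\alpha+\lambda^tp(t)$, where $\alpha$ is a constant and $p$ is a polynomial of degree less than $k$. Thus $\mathcal P_0$ consists of the constants, and $\Delta$ maps $\mathcal P_k$ onto $\mathcal P_{k-1}$ for $k\ge1$.

For an interval $I$ of non-negative integers, possibly infinite, let $V_I(x)$ count the pairs $t-1,t\in I$ for which exactly one of $x(t-1)$ and $x(t)$ is positive.

**Lemma 4.**

1. *If $z=\Delta x$ on $I$, except possibly at its first point, then $V_I(x)\le V_I(z)+1$. In particular, $V_I(g)\le k$ for $g\in\mathcal P_k$.*
2. *$V_I(\operatorname{med}(x,y,z))\le V_I(x)+V_I(y)+V_I(z)$.*
3. *If $v$ is not the root and no node of $T_v$ switches within $I$, then $\varphi_v(y_v)$ agrees on $I$ with a member of $\mathcal P_{|T_v|}$.*

**Proof:** If $x(t-1)\le0<x(t)$ then $\Delta x(t)>0$. If $x(t-1)>0\ge x(t)$ then $\Delta x(t)<0$. These two events alternate, which proves the first inequality. Applying it $k$ times reduces $g\in\mathcal P_k$ to a constant.

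Part 2 holds because a median is positive exactly when at least two of its arguments are.

For part 3, let $k=|T_v|$. By induction, $s_v$ agrees on $I$ with a member of $\mathcal P_{k-1}$, which equals $\Delta g$ for some $g\in\mathcal P_k$. By (2), $y_v-g$ is a multiple of $\lambda^t$ on $I$, so $y_v$ agrees there with a member of $\mathcal P_k$. Since $v$ does not switch, so does $\varphi_v(y_v)$. □

Counting switches one node at a time would lose a factor at every level of the tree. The next lemma loses only one polynomial factor along an entire path.

**Lemma 5.** *Let $v$ be a node other than the root, let $k=|T_v|$, and let $v=v_1,\dots,v_\ell$ be a path from $v$ down to a leaf. If the other nodes of $T_v$ switch $M$ times in total, then $W(v)\le8k^3(M+1)$.*

**Proof:** Cut the time axis at these $M$ switches, and let $I$ be one of the at most $M+1$ resulting intervals. We claim that for all $g\in\mathcal P_k$ and $\sigma\in\{1,-1\}$,
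$$V_I(\sigma y_{v_i}-g)\le(\ell-i+1)(2k+1).\tag{10}$$
We argue by descending induction on $i$. By Lemma 4(1), the left side is at most $1+V_I(\sigma s_{v_i}-\Delta g)$. For $i=\ell$, the sequence $s_{v_i}$ is constant, so this is at most $1+k$.

For $i<\ell$, Lemma 4(3) shows that the children of $v_i$ other than $c=v_{i+1}$ contribute a member of $\mathcal P_k$ to $s_{v_i}$ on $I$. Hence there are $g'\in\mathcal P_k$ and a sign $\sigma'$ such that, on $I$,
$$\sigma s_{v_i}-\Delta g=\operatorname{med}\big(\sigma'a_c-g',\ \sigma'y_c-g',\ \sigma'b_c-g'\big).$$
The first and third arguments belong to $\mathcal P_k$, so each has $V_I\le k$. The induction hypothesis applies to the second. Lemma 4(2) now gives (10).

Taking $\sigma=1$ and the constants $g=a_{v_i}$ and $g=b_{v_i}$ in (10), each node of the path switches at most $2k(2k+1)\le6k^2$ times within $I$. It switches at most once at each cut. Thus
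$$W(v)\le6k^3(M+1)+kM+M\le8k^3(M+1).\qquad\square$$

**Proposition 4.** *On a tree with $n$ Boolean variables, the solution selected by Damped Max-sum changes at most $n^{\frac32\log n+O(1)}$ times. On a Boolean caterpillar it changes at most $n^{O(1)}$ times. The constants depend neither on the costs nor on $\lambda\in(0,1)$.*

**Proof:** For real $k$, define $\Phi(k)=1$ if $k<1$ and $\Phi(k)=8k^3\Phi(k/2)$ otherwise. This function is nondecreasing, and $\log\Phi(n)=\frac32\log^2n+O(\log n)$.

We show by induction that $W(v)\le k\Phi(k)$, where $k=|T_v|$. In Lemma 5, let the path always continue to a child with a largest subtree. The subtrees hanging off the path have at most $k/2$ nodes each, and at most $k-1$ in total. Hence $M+1\le k\Phi(k/2)$, and the claim follows.

The total number $W$ of switches in the tree is therefore at most $n\Phi(n)$. Cut the time axis at all of them. By Lemma 4(3), on each interval the belief $s_o$ of the root $o$ agrees with a member of $\mathcal P_n$. Depending on the tie-breaking order, the value of $o$ is determined by whether $s_o$ or $-s_o$ is positive. It thus changes at most $n$ times in each interval.

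Including the cuts and the first $2n$ iterations, the root changes its value at most $2n+(n+1)(W+1)$ times. The choice of root does not affect the run, so this bound holds for each of the $n$ variables.

In a caterpillar, however it is rooted, three nested applications of Lemma 5 suffice. The first covers the leaves, the second covers one direction of the spine, and the third covers the rest. Hence $W=n^{O(1)}$. □

**Proposition 5.** *For every $\lambda\in(0,1)$, $E_\lambda(n,2)=n^{\Theta(\log n)}$.*

**Proof:** Combine Propositions 3 and 4. □

### 6.2 Random Value Preferences

Implementations of Max-sum commonly break ties by adding random unary preferences [5,6]. On trees, sufficiently large preferences rule out the behavior of Sect. 5, however close $\lambda$ is to one.

**Proposition 6.** *Consider a tree-structured DCOP with domains of size at most $d$ and costs in $[0,C]$. Add to every unary entry an independent uniform preference from $[0,\epsilon]$, where $0<\epsilon\le C$. For every $\lambda\in(0,1)$, the expected number of changes of the selected solution is at most $3d^2n^2C/(2\epsilon)$.*

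**Proof:** Let $\|z\|=\max z-\min z$. Each map $F$ is nonexpansive in this seminorm, and $\|F(0)\|\le C$. Put $U_{v\to w}=\sum_\tau\|Q^\tau_{v\to w}-Q^{\tau-1}_{v\to w}\|$.

Let $\widehat Q^\tau$ be the expression in parentheses in (1), with $\widehat Q^1=0$. For $\tau\ge2$,
$$Q^\tau-Q^{\tau-1}=\lambda(Q^{\tau-1}-Q^{\tau-2})+(1-\lambda)(\widehat Q^\tau-\widehat Q^{\tau-1}).$$
Taking seminorms and partial sums gives
$$U_{v\to w}\le\sum_{\tau\ge2}\|\widehat Q^\tau-\widehat Q^{\tau-1}\|\le2C+\sum_{u\sim v,\;u\ne w}(C+U_{u\to v}).$$
By induction, $C+U_{v\to w}$ is at most $3C$ times the number of variables on the side of $v$. Hence $\sum_{\tau\ge2}\|B_v^\tau-B_v^{\tau-1}\|\le3Cn$.

On a tree, the messages that $v$ receives from its neighbors do not depend on its own preferences. Fix two values $a,b$ of $v$, and condition on all preferences except that of $a$. A change between $a$ and $b$ in iteration $\tau$ requires $B_v[a]-B_v[b]$ to be non-negative in one of the iterations $\tau-1,\tau$ and non-positive in the other. This confines the preference of $a$ to an interval of length at most $\|B_v^\tau-B_v^{\tau-1}\|$.

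The expected number of such changes is therefore at most $3Cn/\epsilon$. Summing over the pairs of values and the variables proves the bound. □

## 7 Conclusion

Damping can make Max-sum explore even when the constraint graph has no cycle. For every damping factor in $(0,1)$, it raises the worst-case number of solutions selected on a tree from fewer than $2n$ to $n^{\Theta(\log n)}$ for Boolean variables, and to $2^{\Theta(n)}$ for every fixed larger domain size. The weakly polynomial running time on trees therefore cannot be explained as a polynomial number of changes separated by long waits.

Our examples use carefully chosen costs and exact arithmetic, and the belief gaps that drive them shrink like $\lambda^t$. We do not claim that they describe the behavior on standard benchmarks. Two questions remain open: the constant between $1/2$ and $3/2$ in the Boolean exponent, and whether three values suffice for exponential exploration on a chain when $\lambda$ is fixed.

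## References

1. Brunsch, T., Cornelissen, K., Manthey, B., Röglin, H.: Smoothed analysis of belief propagation for minimum-cost flow and matching. arXiv:1211.3299 (2012)
2. Carstensen, P.J.: The complexity of some problems in parametric linear and combinatorial programming. Ph.D. thesis, University of Michigan (1983)
3. Cohen, E., Rachmut, B., Lev, O., Zivan, R.: Separate but equal: equality in belief propagation for single-cycle graphs. Artif. Intell. **338**, 104243 (2025)
4. Cohen, L., Galiki, R., Zivan, R.: Governing convergence of Max-sum on DCOPs through damping and splitting. Artif. Intell. **279**, 103212 (2020)
5. Cohen, L., Zivan, R.: Max-sum revisited: the real power of damping. In: AAMAS 2017 Visionary Papers, LNAI 10643, pp. 111–124 (2017)
6. Farinelli, A., Rogers, A., Petcu, A., Jennings, N.R.: Decentralised coordination of low-power embedded devices using the max-sum algorithm. In: AAMAS, pp. 639–646 (2008)
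7. Gajjar, K., Radhakrishnan, J.: Parametric shortest paths in planar graphs. arXiv:1811.05115 (2018)
8. Gusfield, D.: Sensitivity analysis for combinatorial optimization. Ph.D. thesis, University of California, Berkeley (1980)
9. Karlin, S.: Total Positivity. Stanford University Press (1968)
10. Kaznatcheev, A., Cohen, D.A., Jeavons, P.G.: Representing fitness landscapes by valued constraints to understand the complexity of local search. J. Artif. Intell. Res. **69**, 1077–1102 (2020)
11. Sleator, D.D., Tarjan, R.E.: A data structure for dynamic trees. J. Comput. Syst. Sci. **26**(3), 362–391 (1983)
12. Telgarsky, M.: Benefits of depth in neural networks. In: COLT (2016)
13. Werner, T.: A linear programming approach to max-sum problem: a review. IEEE Trans. Pattern Anal. Mach. Intell. **29**(7), 1165–1179 (2007)
14. Zaed, U., Lev, O., Zivan, R.: Insights regarding the success of damping in improving belief propagation. In: AAMAS (2025)
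15. Zivan, R., Lev, O., Galiki, R.: Beyond trees: analysis and convergence of belief propagation in graphs with multiple cycles. In: AAAI (2020)
16. Zivan, R., Okamoto, S., Peled, H.: Explorative anytime local search for distributed constraint optimization. Artif. Intell. **212**, 1–26 (2014)
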